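# RELAXATION GAPS IN STATE-CONSTRAINED PARABOLIC BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar semilinear parabolic equations with a nonlinear Robin control, a nonconvex control set, and obstacles on the state. With one obstacle, relaxation by Young measures never lowers the infimum. With two obstacles, and data of higher integrability, a gap requires one of two explicit configurations of the oscillation and contact times. Each such configuration produces a gap in some problem. Under the same integrability, and in the absence of obstacles, classical and relaxed controls reach exactly the same final states. No constraint qualification is used.

**Mathematics Subject Classification.** 49J45, 49J20, 93B05, 35B60.

**Keywords and phrases:** Relaxation, Young measures, state constraints, properness, unique continuation.

## 1. Introduction

We study the boundary control problem

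$$(P)\qquad \inf\ J(v)=\int_Q F(\cdot,y)\,dx\,dt+\int_\Sigma G(\cdot,y,v)\,ds\,dt+\int_\Omega L(\cdot,y(T))\,dx,$$

where $y=y_v$ solves

$$\partial_ty+Ay+\Phi(\cdot,y)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+\Psi(\cdot,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0,\tag{1.1}$$

under the constraints

$$y_-\le y\le y_+\quad\text{on }\overline Q,\tag{1.2}$$

$$v\in V_{ad}=\{v\in L^p(\Sigma)\mid v(s,t)\in K_V(s,t)\text{ a.e.}\}.$$

Here $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$, and $\Gamma$ is the boundary of $\Omega\subset\mathbb R^N$. No convexity is assumed. The obstacles $y_\pm$ are semicontinuous, may be infinite, and may coincide. Thus (1.2) includes a one-sided bound and a prescribed final state.

Replacing $v$ by a Young measure gives a relaxed problem $(RP)$; see [22, 24]. The relaxation is *proper* if the two problems have the same infimum. Otherwise there is a *gap*.

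For (1.1) with unbounded controls, this relaxation was analysed by Arada [3]. Under a coercivity assumption, he proved that relaxed solutions exist and do not concentrate. He also showed that the relaxed value is the limit of the classical values obtained by loosening the state constraint. Properness is therefore equivalent to stability of the value under this perturbation; see also [4]. This leaves open which problems are stable.

The difficulty is that a classical trajectory close to an admissible relaxed one may violate the constraint. The usual remedies are normality, interiority or inward-pointing conditions [6, 12, 18, 24]. Some hypothesis is needed even for ordinary differential equations. For

$$\dot x_1=v\in\{-1,1\},\qquad \dot x_2=x_1^2,\qquad x(0)=0,$$

the one-sided terminal constraint $x_2(T)\le0$ is met by a relaxed control and by no classical one.

We show that (1.1) behaves much better. To an admissible relaxed control we attach three sets of times. The set $\mathcal O$ consists of the times at which the boundary flux oscillates, as defined in Section 3. The closed sets $\mathcal T_+$ and $\mathcal T_-$ consist of the times at which the state touches $y_+$ and $y_-$.

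**Definition 1.1.** The triple $(\mathcal O,\mathcal T_+,\mathcal T_-)$ has a *pinch* if $|\mathcal O\cap\mathcal T_+\cap\mathcal T_-|>0$. An interval $I=[t_1,t_2]$ is a *trap* if, for one of the two choices of sign,

$$|\mathcal O\cap I|>0,\qquad |(\mathcal O\cap I)\setminus\mathcal T_\pm|=0,\qquad t_2\in\mathcal T_\mp .$$

The triple is *unobstructed* if it has neither a pinch nor a trap.

In a trap, the control oscillates only during contact with one obstacle, and the state then meets the other obstacle.

Assumptions A1–A3 below are taken from [3], with $\Omega$ connected. Assumption A4 raises two integrability exponents. It is no restriction if the controls are bounded and $\Phi,\Psi,\Phi'_y,\Psi'_y$ are bounded on bounded sets. Our results are as follows.

- *One obstacle.* Under A1–A3, the relaxation is always proper (Theorem 7.2).
- *Two obstacles.* Under A1–A4, $\inf(P)$ equals the infimum of the relaxed cost over the admissible relaxed controls whose triple is unobstructed (Theorem 7.2). Hence a gap forces a pinch or a trap at every relaxed solution.
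- *Sharpness.* Every triple with a pinch or a trap is the triple of a relaxed solution to some problem with a gap (Theorem 7.4). No better criterion can be stated in terms of the three sets.
- *Terminal constraints.* Under A1–A4, and without obstacles, classical and relaxed controls reach the same final states. A terminal constraint alone never causes a gap (Corollary 7.3).

For linear systems, equality of reachable sets rests on Lyapunov's convexity theorem and its infinite-dimensional versions [13, 17]. That argument is not available for (1.1). We use two constructions instead. The first approximates a relaxed trajectory from one side (Section 4). The second returns to it exactly (Section 6). They are combined in Section 7.

The second construction needs observability from a measurable subset of $\Sigma$, with a Robin coefficient that is unbounded and only measurable. Boundary observability from measurable sets is proved under analyticity assumptions in [2, 10]. For bounded potentials and interior measurable sets, see [8] for uniqueness and [23, 25] for observability. Bounded Robin coefficients and open interior sets are treated in [11]. These results do not cover our case, so Section 5 proves the required estimate. Its proof adapts the parabolic frequency function [9, 20], the reduction of the doubling index of Logunov and Malinnikova [15], and the telescoping argument of Phung and Wang [19].

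## 2. Notation and assumptions

The set $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded, open, connected and of class $C^2$. The operator $Ay=-\sum D_i(a_{ij}D_jy)$ is symmetric and uniformly elliptic, with $a_{ij}\in C^1(\overline\Omega)$. We write $e^{-tA}$ for its semigroup with the homogeneous conormal condition, and $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$.

We take $y_0\in C(\overline\Omega)$. The multimapping $K_V$ is measurable, with nonempty closed values in $\mathbb R$. The functions $y_+$ and $-y_-$ are lower semicontinuous from $\overline Q$ into $(-\infty,+\infty]$. The infimum of the empty set is $+\infty$.

Fix finite exponents $p\ge1$, $q>N/2+1$, $\gamma>N+1$, and a nondecreasing function $\eta:\mathbb R^+\to\mathbb R^+$. The functions $\Phi,\Psi,F,G,L$ are Carathéodory functions, of class $C^1$ in $y$.

**A1** - For some $\Phi_1\in L^q(Q)$ and $C_0\in\mathbb R$,
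$$|\Phi(\cdot,0)|\le\Phi_1,\qquad C_0\le\Phi'_y(\cdot,y)\le\Phi_1\,\eta(|y|).$$

**A2** - For some $\Psi_1\in L^\gamma(\Sigma)$,
$$|\Psi(\cdot,0,w)|\le\Psi_1+C|w|^{p/\gamma},\qquad C_0\le\Psi'_y(\cdot,y,w)\le(\Psi_1+C|w|^{p/\gamma})\,\eta(|y|).$$

**A3** - For some integrable functions $F_1,G_1,L_1$,
$$|F|+|F'_y|\le F_1\eta(|y|),\qquad |G|+|G'_y|\le(G_1+C|w|^p)\eta(|y|),\qquad |L|+|L'_y|\le L_1\eta(|y|).$$

**A4** - $q\ge2N$ and $\gamma>4N$.

Assumptions A1–A3 hold throughout. Assumption A4 is used only where stated.

## 3. State equation and relaxed controls

The statements of this section also apply on subintervals of $[0,T]$, with any continuous initial state.

### 3.1. Linear equations

Consider

$$\partial_tz+Az+az=0\ \text{ in }Q,\qquad\frac{\partial z}{\partial n_A}+bz=h\ \text{ on }\Sigma,\qquad z(0)=z_0.\tag{3.1}$$

**Proposition 3.1.** *Let $\|a\|_{q,Q}+\|b\|_{\gamma,\Sigma}\le R$, $h\in L^\gamma(\Sigma)$ and $z_0\in C(\overline\Omega)$.*

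*(i) Equation (3.1) has a unique solution in $W(0,T)\cap C(\overline Q)$, with norm at most $C(R)(\|z_0\|_\infty+\|h\|_{\gamma,\Sigma})$. For fixed $z_0$ and $R$, and $h$ in a bounded set, the solutions lie in a compact subset of $C(\overline Q)$.*

*(ii) If $z_0\ge0$ and $h\ge0$, then $z\ge0$. If also $h\not\equiv0$ on $\Gamma\times(0,t)$, then $z(\cdot,t)>0$ on $\overline\Omega$.*

*Proof.* For $a=b=0$, with an additional source in $L^q(Q)$, the estimate is [3, Prop. 3.2]. Moreover, $z-e^{-tA}z_0$ is bounded in a Hölder space by [3, Prop. 3.3]. These results also hold with slightly smaller exponents. By Hölder's inequality, the terms $az$ and $bz$ can therefore be treated by contraction on intervals whose length depends only on $R$. This gives (i).

Nonnegativity is the weak maximum principle. For strict positivity, choose $t'<t$ with $z(t')\not\equiv0$. Let $\psi$ solve (3.1) with coefficients $-a^+,-b^+$, source $0$ and initial value $1$. Then $\psi\ge1$.

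Put $\phi=\sqrt{(z+\varepsilon)\psi}$. Since the geometric mean is concave, we have in the weak sense

$$\partial_t\phi+A\phi\ge\frac\phi2\Big(a^+-\frac{az}{z+\varepsilon}\Big)\ge0,\qquad \frac{\partial\phi}{\partial n_A}\ge\frac\phi2\Big(b^+-\frac{bz}{z+\varepsilon}\Big)\ge0 .$$

Letting $\varepsilon\to0$ gives $\sqrt{z\psi}\,(t)\ge e^{-(t-t')A}\sqrt{z(t')}$. The right-hand side is positive on $\overline\Omega$. □

### 3.2. Relaxed controls

Let $\mathcal R$ be the set of measurable families $\sigma=(\sigma_{s,t})$ of probability measures on $K_V(s,t)$ with $\int_\Sigma\int|w|^p\,d\sigma_{s,t}\,ds\,dt<\infty$. A *classical* control $v\in V_{ad}$ is identified with $(\delta_{v(s,t)})$. Set

$$\Psi_\sigma(s,t,y)=\int\Psi(s,t,y,w)\,d\sigma_{s,t}(w),$$

and define $G_\sigma$ likewise. Replacing $\Psi$ and $G$ by these averages defines the state $y_\sigma\in W(0,T)\cap C(\overline Q)$ and the cost $J(\sigma)$. Existence, uniqueness and the bound

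$$\|y_\sigma\|_\infty\le C\big(1+\|y_0\|_\infty+\|\Psi_\sigma(\cdot,0)\|_{\gamma,\Sigma}\big)$$

follow from [21, Th. 3.1]. The relaxed problem is

$$(RP)\qquad\inf\{J(\sigma)\mid\sigma\in\mathcal R,\ y_\sigma\text{ satisfies (1.2)}\}.$$

For measurable $I\subset[0,T]$, put

$$d_I(\sigma,\sigma')=\sup_\phi\Big|\int_{\Gamma\times I}\int\phi(s,t,w)(1+|w|^p)\,d(\sigma_{s,t}-\sigma'_{s,t})(w)\,ds\,dt\Big|,$$

where $|\phi|\le1$ and $\operatorname{Lip}\phi\le1$. Write $d=d_{[0,T]}$. This distance metrizes narrow convergence of the measures $(1+|w|^p)\sigma$. Convergence for $d$ implies convergence of the integrals of all Carathéodory functions bounded by $\phi_1(s,t)+C|w|^p$ with $\phi_1\in L^1(\Sigma)$; see [7].

The quantity $d_I$ is countably subadditive in $I$, and it controls differences of $p$-th moments. Thus controls $v_k$ on nonoverlapping sets $I_k$ can be joined into an $L^p$ control whenever $\sum d_{I_k}(v_k,\sigma)<\infty$.

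To measure the oscillation of the flux, set

$$\Delta_\sigma(s,t,y)=\int|\Psi(s,t,y,w)-\Psi_\sigma(s,t,y)|\,d\sigma_{s,t}(w),$$

$$E_\sigma=\{(s,t)\in\Sigma\mid\Delta_\sigma(s,t,y_\sigma(s,t))>0\}.$$

The set of *oscillation times* $\mathcal O_\sigma$ consists of those $t$ for which the section of $E_\sigma$ has positive measure in $\Gamma$. Since $\Delta_\sigma$ is continuous in $y$, the set $E_\sigma$ is the increasing union, as $c\downarrow0$, of the sets

$$E_\sigma^c=\{(s,t)\mid\Delta_\sigma(s,t,y)\ge c\text{ whenever }|y-y_\sigma(s,t)|\le c\}.$$

**Proposition 3.2.** *(i) The mappings $\sigma\mapsto y_\sigma\in C(\overline Q)$ and $\sigma\mapsto J(\sigma)$ are continuous for $d$.*

*(ii) Let $\sigma\in\mathcal R$, let $I$ be measurable, and let $\varepsilon>0$. There is $\sigma'\in\mathcal R$, classical on $I$ and equal to $\sigma$ elsewhere, with $d(\sigma,\sigma')<\varepsilon$. If $|I\cap\mathcal O_\sigma|=0$, it can be chosen with $y_{\sigma'}=y_\sigma$.*

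*Proof.* Part (i) is as in [3, Sect. 7.1]. If $\sigma_k\to\sigma$, then $y_{\sigma_k}-y_\sigma$ solves (3.1) with $z_0=0$ and coefficients bounded in $L^q\times L^\gamma$. Its source $(\Psi_\sigma-\Psi_{\sigma_k})(\cdot,y_\sigma)$ tends weakly to $0$ in $L^\gamma(\Sigma)$. Compactness and uniqueness in Proposition 3.1 give uniform convergence. Convergence of the costs follows from A3.

For (ii), we use Lyapunov's theorem for Young measures [7]. Given finitely many $\sigma$-integrable integrands on $\Gamma\times I\times\mathbb R$, it provides a measurable selection $v(s,t)\in\operatorname{supp}\sigma_{s,t}$ with the same integrals. This yields the approximation. Outside $E_\sigma$, the function $\Psi(s,t,y_\sigma(s,t),\cdot)$ is constant on $\operatorname{supp}\sigma_{s,t}$. The last assertion follows by uniqueness. □

Where the flux oscillates, it can be corrected in either direction.

**Lemma 3.3.** *Let $\sigma\in\mathcal R$, $y\in C(\overline\Sigma)$ and $0<\theta\le1/2$. Let $h$ be measurable with $|h|\le\theta\Delta_\sigma(\cdot,y)$. There is $\sigma'\in\mathcal R$ such that*

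$$\Psi_{\sigma'}(\cdot,y)=\Psi_\sigma(\cdot,y)-h,\qquad d(\sigma,\sigma')\le C_\sigma\theta .$$

*Proof.* At each $(s,t)$, let $\varsigma(w)$ be the sign of $\Psi(y,w)-\Psi_\sigma(y)$, and put $\kappa=\varsigma-\int\varsigma\,d\sigma$. Then $|\kappa|\le2$, $\int\kappa\,d\sigma=0$ and $\int\Psi\kappa\,d\sigma=\Delta_\sigma$. Take $\sigma'=(1-h\kappa/\Delta_\sigma)\sigma$ where $\Delta_\sigma>0$, and $\sigma'=\sigma$ elsewhere. □

## 4. Approximation from one side

**Proposition 4.1.** *Let $\sigma\in\mathcal R$, $I=[\alpha,\beta]$ and $\varepsilon>0$. Let $\omega:(\alpha,\beta]\to(0,+\infty]$ be lower semicontinuous. There is a classical control $v$ on $I$, with $d_I(v,\sigma)\le\varepsilon$, whose trajectory from $y_\sigma(\alpha)$ satisfies*

$$-\omega(t)\le y(x,t)-y_\sigma(x,t)\le0\quad\text{on }\overline\Omega\times(\alpha,\beta].$$

*The same holds with the bounds $0\le y-y_\sigma\le\omega$.*

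*Proof.* We prove the first assertion; the second follows by reversing signs. Proposition 3.2(ii) handles any initial segment without oscillation. We may therefore assume that $\alpha=\operatorname{ess\,inf}(\mathcal O_\sigma\cap I)$. Choose $\beta=t_0>t_1>\dots\to\alpha$ such that each $I_k=[t_{k+1},t_k]$ meets $\mathcal O_\sigma$ in positive measure.

*Step 1. A strictly lower relaxed trajectory.* Choose $0<c_k<\min(1,\min_{I_k}\omega)$ so that $E_k=E_\sigma^{c_k}\cap(\Gamma\times I_k)$ has positive measure. Given $\theta\in(0,1/2]$, choose a decreasing sequence with $0<\varepsilon_k\le\theta c_k$, and set $h=-\sum\varepsilon_k\mathbf 1_{E_k}$.

Let $y'$ solve the state equation on $I$, starting from $y_\sigma(\alpha)$, with boundary condition

$$\frac{\partial y'}{\partial n_A}+\Psi_\sigma(\cdot,y')=h.$$

The function $z=y'-y_\sigma$ solves (3.1), with coefficients bounded in $L^q\times L^\gamma$ independently of $\theta$. By Proposition 3.1,

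$$z<0\ \text{ on }\overline\Omega\times(\alpha,\beta],\qquad|z|\le C\varepsilon_k\ \text{ on }\overline\Omega\times[\alpha,t_k].$$

For small $\theta$, we have $|z|\le c_k$ on $I_k$ for every $k$, and hence $|h|\le\theta\Delta_\sigma(\cdot,y')$. By Lemma 3.3, $y'$ is the trajectory of a relaxed control $\sigma^0$, and we can arrange $d_I(\sigma^0,\sigma)\le\varepsilon/2$. The margin

$$\omega'(t)=\min_{x\in\overline\Omega}\min\{-z(x,t),\ \omega(t)+z(x,t)\}$$

is positive and lower semicontinuous on $(\alpha,\beta]$.

*Step 2. Removal of the oscillations, backwards in time.* Obtain $\sigma^{k+1}$ from $\sigma^k$ by making it classical on $I_k$. By Proposition 3.2, we can require that $d_I(\sigma^{k+1},\sigma^k)\le2^{-k-2}\varepsilon$ and that the state change by at most

$$2^{-k-1}\min_{[t_{k+1},\beta]}\omega'.$$

The state does not change before $t_{k+1}$. Thus its change at any time $t$ is at most $2^{-k-1}\omega'(t)$. The controls $\sigma^k$ converge to a classical control $v$ with $d_I(v,\sigma)\le\varepsilon$. Its trajectory satisfies $|y-y'|\le\omega'$, which gives the required bounds. □

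## 5. Observability from a measurable part of the boundary

This section proves the following estimate.

**Theorem 5.1.** *Assume A4. Let $E\subset\Sigma$ have positive measure, and let $R>0$. There is a constant $C$ such that every solution of (3.1) with $h=0$, $z_0\in C(\overline\Omega)$ and $\|a\|_{q,Q}+\|b\|_{\gamma,\Sigma}\le R$ satisfies*

$$\|z(T)\|_\infty\le C\int_E|z|\,ds\,dt .$$

### 5.1. Preliminary results

The problem will be reduced to local equations

$$\partial_tu=\operatorname{div}(g(x)\nabla u)+\mathbf B(x,t)\cdot\nabla u,\tag{5.1}$$

where $g$ is symmetric and

$$\Lambda^{-1}\mathrm{Id}\le g\le\Lambda\,\mathrm{Id},\qquad\operatorname{Lip}g\le\Lambda,\qquad\operatorname*{ess\,sup}_t\|\mathbf B(t)\|_{L^{2N}}\le\Lambda .$$

This class is preserved when a ball of radius at most $1$ is rescaled parabolically to the unit ball. Until Section 5.4, constants depend only on $N$ and $\Lambda$. Balls $B_r(x)$ are closed, solutions are continuous weak solutions, and $\|\cdot\|$ is the spatial $L^2$ norm.

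We use the standard theory of (5.1) from [5, 14]: the maximum principle, the Dirichlet problem with continuous data, interior Hölder estimates, and two-sided Gaussian bounds. For $0<h\le r^2\le1$, comparison gives

$$|u(x,t)|\le Ch^{-N/2}\int_{B_r(x)}e^{-c|x-\xi|^2/h}|u(\xi,t-h)|\,d\xi+Ce^{-cr^2/h}M,\tag{5.2}$$

where $M=\max_{B_r(x)\times[t-h,t]}|u|$. Indeed, extend the coefficients to $\mathbb R^N$ and compare $\pm u$ with the solution whose datum at time $t-h$ is $|u|\mathbf 1_{B_r(x)}+CM\mathbf 1_{\mathbb R^N\setminus B_{r/2}(x)}$.

The Gagliardo–Nirenberg inequality gives

$$\big\||\mathbf B|\phi\big\|^2\le C\|\phi\|\,\|\nabla\phi\|,\qquad\phi\in H^1(\mathbb R^N).\tag{5.3}$$

The drift can therefore be absorbed in the usual $H^2$ energy estimate, so $\partial_tu$ and $\nabla^2u$ are locally square integrable. If $\lambda\ge1$ and $|u|\le1$ on $B_1\times[-1/\lambda,0]$, the same estimate with a cutoff gives

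$$\|\nabla u(t)\|_{L^2(B_{3/4})}\le C\sqrt\lambda\qquad\text{for }-1/(2\lambda)\le t\le0.\tag{5.4}$$

### 5.2. Order of vanishing

In the next lemma, the height of the cylinder decreases as the allowed smallness increases. This choice is what permits the iteration in Section 5.3.

**Lemma 5.2.** *Let $\lambda\ge1$, and let $u$ solve (5.1) on $B_1\times[-1/\lambda,0]$, with*

$$|u|\le1,\qquad\max_{B_{1/2}}|u(\cdot,0)|\ge e^{-\lambda}.$$

*Then $\max_{B_r(x)}|u(\cdot,0)|\ge r^{C\lambda}$ for $|x|\le1/2$ and $0<r\le1/2$.*

*Proof. Step 1. Reduction.* It is enough to prove the conclusion at $x=0$ when

$$g(0)=\mathrm{Id},\qquad|g-\mathrm{Id}|\le\tfrac12,\qquad\max_{B_\varepsilon}|u(\cdot,0)|\ge e^{-\lambda},$$

for some small $\varepsilon=\varepsilon(N,\Lambda)$.

Indeed, an affine change of variables then gives $\varepsilon'>0$ with the following property. For $|x|\le1/2$ and $\lambda'\ge\lambda$, a lower bound $e^{-\lambda'}$ for the maximum on $B_{\varepsilon'}(x)$ implies the lower bound $r^{C\lambda'}$ on $B_r(x)$. Take $r=\varepsilon'/2$ and move the centre by at most $\varepsilon'/2$. A bounded number of such moves joins any two points of $B_{1/2}$.

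*Step 2. Differential inequalities.* Fix $r\le1/2$, and set

$$\tau_0=\varepsilon^3/\lambda,\qquad K=\lambda/\varepsilon,\qquad\tau=r^2\tau_0-t .$$

We consider times $t\le0$ with $\tau\le2\tau_0$. A dot denotes $\tau\partial_t$. The constants in this step do not depend on $\varepsilon$.

Let $0\le\chi\le1$ be a smooth cutoff supported in $B_{3/4}$ and equal to $1$ on $B_{1/2}$. The function $f=e^{-|x|^2/(8\tau)}\chi u$ satisfies

$$\dot f=-\mathcal Lf+\mathcal Df+\mathcal E,$$

where

$$\mathcal Lf=-\tau\operatorname{div}(g\nabla f)+\frac P\tau f,\qquad P=\frac{|x|^2}8-\frac{gx\cdot x}{16}\ge\frac{|x|^2}{32},\qquad\mathcal Df=\frac12gx\cdot\nabla f+\frac N4f,$$

$$\mathcal E=\tfrac14(\operatorname{div}(gx)-N)f+\mathbf B\cdot(\tau\nabla f+\tfrac14xf)+\tau e^{-|x|^2/(8\tau)}S .$$

The cutoff term $S$ is supported in $\{|x|\ge1/2\}$, and $\|S\|\le C\sqrt\lambda$ by (5.4). Define

$$H=\|f\|^2,\qquad D=\langle\mathcal Lf,f\rangle,\qquad\nu=D/H,\qquad\mathbf e=(\sqrt\tau\,\nabla f,\ xf/\sqrt\tau).$$

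We work at times when

$$H\ge e^{-1/(20\tau)}.\tag{5.5}$$

For small $\varepsilon$, the last term of $\mathcal E$ then has norm at most $\tau\|f\|$.

The quantities $D$ and $\|\mathbf e\|^2$ are comparable. Heisenberg's inequality gives $\nu\ge c>0$, and hence $H+D\le C\|\mathcal Lf\|^2$. Next,

$$\|\mathcal Lf\|^2=\tau^2\|\operatorname{div}(g\nabla f)\|^2+\tau^{-2}\|Pf\|^2+2\int Pg\nabla f\cdot\nabla f+2\int fg\nabla P\cdot\nabla f .$$

The last integral is $O(D)$. The elliptic $H^2$ estimate therefore yields

$$\sqrt\tau\,\|\nabla\mathbf e\|+\tau^{-1/2}\big\||x|\mathbf e\big\|\le C\|\mathcal Lf\|.\tag{5.6}$$

We have $\nabla(gx)=\mathrm{Id}+O(|x|)$ and $\operatorname{div}(Pgx)=(N+2)P+O(|x|^3)$. Integration by parts gives

$$2\langle\mathcal Lf,\mathcal Df\rangle=\tau\int g\nabla f\cdot\nabla f-\frac1\tau\int Pf^2+O\Big(\int|x||\mathbf e|^2\Big).$$

The first two terms cancel those produced by differentiating the coefficients of $\mathcal L$. Consequently,

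$$\dot D=-2\|\mathcal Lf\|^2+2\langle\mathcal Lf,\mathcal E\rangle+O\Big(\int|x||\mathbf e|^2\Big),$$

$$\dot H=-2D+2\langle f,\mathcal E\rangle+O\Big(\int|x|f^2\Big).$$

By homogeneity, take $H=1$ at the time considered. Put $\ell=\|(\mathcal L-\nu)f\|$ and $\rho=\sqrt{\tau\nu}$. Then

$$\dot\nu\le-2\ell^2+2\ell\|\mathcal E\|+C\int|x|(|\mathbf e|^2+\nu f^2).$$

By (5.3) and (5.6), both $\|\mathcal E\|^2$ and the last integral are at most $C\rho(\ell+\nu)$. Also, (5.3) gives

$$|\langle f,\mathcal E\rangle|+\int|x|f^2\le C\rho\,(1+\|\nabla f\|^{1/2})+\tau\le C\tau^{1/4}\nu .$$

Thus, for small $\varepsilon$ and at almost every time when (5.5) holds,

$$\dot\nu\le C\rho\,\nu,\qquad\nu\le-\dot H/H\le3\nu.\tag{5.7}$$

*Step 3. Integration.* Let $\tau\in[\tau_0,2\tau_0]$. Apply (5.2), with radius $\varepsilon$ and $h=-t$, at a point of $B_\varepsilon$ where $|u(\cdot,0)|\ge e^{-\lambda}$. We obtain

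$$e^{-\lambda}\le C\tau_0^{-N/4}\|u(t)\|_{L^2(B_{2\varepsilon})}+Ce^{-cK/2}.$$

For small $\varepsilon$, uniformly in $\lambda\ge1$, it follows that

$$1\ge H\ge c\tau_0^{N/2}e^{-2\lambda-K}\ge e^{-2K}.$$

In particular, (5.5) holds on this interval. By (5.7), there is $\tau_1\in[\tau_0,2\tau_0]$ at which $\nu\le3K$, and hence $\rho\le\sqrt6\,\varepsilon$.

Now let $\tau$ decrease from $\tau_1$. As long as (5.5) holds, we have $\dot\rho\le(-\frac12+C\rho)\rho$. For small $\varepsilon$, this and (5.7) give successively

$$\rho\le\sqrt6\,\varepsilon(\tau/\tau_1)^{1/4},\qquad\nu\le6K,\qquad H\ge e^{-2K}(\tau/\tau_1)^{18K}.$$

The last bound implies $-\log H\le18K\tau_1/\tau\le36\varepsilon^2/\tau$. So (5.5) persists up to $t=0$. At that time,

$$\int|x|^2f^2\le32\,\tau\nu H\le192\,\varepsilon^2r^2H\le\tfrac12r^2H .$$

Therefore $\int_{B_r}u(\cdot,0)^2\ge H/2\ge\frac12e^{-2K}(r^2/2)^{18K}$, which proves the lemma. □

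Call a solution *symmetric* if it is even in $x_N$ and its equation is invariant under $x_N\mapsto-x_N$. Let $\Pi=\{(x,t)\mid x_N=0\}$.

**Lemma 5.3.** *If the solution in Lemma 5.2 is symmetric, then $|u|\ge e^{-C\lambda}$ at some point of $\Pi\cap(B_1\times[-1/\lambda,0])$.*

*Proof.* Let $m$ be the maximum of $|u|$ on this set. We may assume $m\le e^{-\lambda}$. In the upper half-cylinder, let $\phi$ solve (5.1) with parabolic boundary values $\max(-m,\min(u,m))$. Then $|\phi|\le m$.

Since $u-\phi$ vanishes on $\Pi$, its odd extension is a solution. Adding $u$ gives a solution $U$ which equals $2u-\phi$ in the upper half and the reflection of $\phi$ in the lower half. Thus $|U|\le3$, $\max_{B_{1/2}}|U(\cdot,0)|\ge e^{-\lambda}$, and $|U|\le m$ for $x_N\le0$. Apply Lemma 5.2 to $U/3$, with parameter $3\lambda$, on the ball $B_{1/4}(-e_N/4)$. □

### 5.3. Small values on a hyperplane

Give $\Pi$ the distance $\max\{|x-\xi|,(\lambda|t-s|)^{1/2}\}$. Denote its closed balls by $D_\rho(X)$.

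**Lemma 5.4.** *Let $U\subset\Pi$ be bounded and open, let $S\subset\Pi\setminus U$ be measurable, and let $0<\delta<1$. Suppose that, for every $X\in S$, there are at least $k$ radii $\rho\in\{4^{-j}\mid j\ge0\}$ for which $U\cap D_\rho(X)$ contains an open ball of radius $\delta\rho$. Then $|S|\le C(N,\delta)|U|/k$.*

*Proof.* This is Marcinkiewicz's argument. Let

$$U_\rho=\{Y\in U\mid\delta\rho/2\le\operatorname{dist}(Y,\Pi\setminus U)\le\rho\}.$$

For each ball in the statement, the concentric ball of half the radius lies in $U_\rho$. By Fubini's theorem,

$$k(\delta/2)^{N+1}|S|\le\sum_\rho\int_\Pi\frac{|U_\rho\cap D_\rho(X)|}{|D_\rho(X)|}\,dX=\sum_\rho|U_\rho|\le\big(1+\log_4(2/\delta)\big)|U|.\qquad\square$$

**Proposition 5.5.** *Let $u$ be a symmetric solution on $B_2\times[t_1,t_2]$ with $|u|\le1$, and let $\lambda\ge1$. Let $\mathcal I$ be the set of $t\in(t_1+1/\lambda,t_2)$ such that $\max_{B_{1/4}}|u(\cdot,t)|>e^{-\lambda}$. For every integer $k\ge1$,*

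$$\big|\{X\in\Pi\cap(B_{1/4}\times\mathcal I)\mid|u(X)|<e^{-Ck\lambda}\}\big|\le C(t_2-t_1)/k .$$

*Proof.* For $X=(x,t)\in\Pi$, write

$$\mathcal C^\lambda_r(X)=B_r(x)\times[t-r^2/\lambda,t],\qquad M_r(X)=\max_{\mathcal C_r^\lambda(X)}|u|.$$

Let $\mathcal G(\lambda,m)$ be the set of $X\in\Pi$ for which, for some $r\le1$, this cylinder lies in the interior of $B_2\times[t_1,t_2]$ and

$$\max_{B_{r/2}(x)}|u(\cdot,t)|>\max\{m,\ e^{-\lambda}M_r(X)\}.$$

This set is open in $\Pi$ and has measure at most $C(t_2-t_1)$. Taking $r=1$ shows that $\mathcal G(\lambda,e^{-\lambda})$ contains $\Pi\cap(B_{1/4}\times\mathcal I)$.

*Step 1. Large values on $\Pi$ at many scales.* Let $X\in\mathcal G(\lambda,m)$, with radius $r$. By Lemma 5.2, $M_\rho(X)\ge(\rho/r)^{C\lambda}M_r(X)$ for $\rho\le r/2$.

Consider the $2k$ largest radii $\rho=4^{-j}\le r$. The product of the ratios $M_\rho(X)/M_{\rho/4}(X)$ is at most $e^{C_1k\lambda}$, with $C_1\ge1$. Hence at least $k$ of these radii satisfy

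$$M_\rho(X)\le e^{C_1\lambda}M_{\rho/4}(X),\qquad M_\rho(X)\ge e^{-C_1k\lambda}m.$$

Fix such a radius, and let $M_{\rho/4}(X)$ be attained at time $t'$. Apply Lemma 5.3 to $u/M_\rho(X)$ on $\mathcal C^{C_1\lambda}_{\rho/2}(x,t')$. It gives a point $X^*=(x^*,t^*)\in\Pi$ with

$$\mathcal C^\lambda_{\rho/2}(X^*)\subset\mathcal C^\lambda_\rho(X),\qquad|u(X^*)|\ge e^{-C_2\lambda}M_\rho(X).\tag{5.8}$$

*Step 2. Halving a large parameter.* Put $\kappa=\min(c,1)/4$, with $c$ from (5.2), and fix an integer $n\ge C_2/\kappa$. By (5.8), one of the radii $\varrho=16^{-i}\rho/2$, $0\le i<n$, satisfies

$$M:=M_\varrho(X^*)\le e^{\kappa\lambda}M_{\varrho/16}(X^*).$$

Choose $(\xi,s)\in\mathcal C^\lambda_{\varrho/16}(X^*)$ with $|u(\xi,s)|\ge e^{-\kappa\lambda}M$. For $0<h<\varrho^2/(64\lambda)$, inequality (5.2) gives

$$e^{-\kappa\lambda}M\le C\max_{B_{\varrho/8}(\xi)}|u(\cdot,s-h)|+Ce^{-c\lambda}M .$$

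There is therefore a constant $\lambda_*\ge2$ such that, for $\lambda\ge\lambda_*$, this maximum exceeds $e^{-\lambda/2}M$.

Let $Y=(\zeta,s-h)\in\Pi$ with $|\zeta-x^*|<\varrho/16$. Then

$$B_{\varrho/8}(\xi)\subset B_{\varrho/4}(\zeta),\qquad\mathcal C^{\lambda/2}_{\varrho/2}(Y)\subset\mathcal C^\lambda_\varrho(X^*).$$

Thus $Y\in\mathcal G(\lambda/2,e^{-C_3k\lambda}m)$. These points $Y$ lie in $D_\rho(X)$ and contain an open ball of radius $\varrho/16\ge16^{-n}\rho/2$. By Lemma 5.4,

$$\big|\mathcal G(\lambda,m)\setminus\mathcal G(\lambda/2,e^{-C_3k\lambda}m)\big|\le C(t_2-t_1)/k\qquad(\lambda\ge\lambda_*).\tag{5.9}$$

*Step 3. Bounded parameters.* Let $1\le\lambda\le\lambda_*$. By (5.8) and the Hölder estimate, $|u|\ge|u(X^*)|/2$ on $\mathcal C^\lambda_{\delta\rho}(X^*)$ for a fixed $\delta>0$. After enlarging $C_3$, Lemma 5.4 gives

$$\big|\mathcal G(\lambda,m)\setminus\{|u|>e^{-C_3k\lambda}m\}\big|\le C(t_2-t_1)/k.\tag{5.10}$$

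*Step 4. Iteration.* Starting from $\mathcal G(\lambda,e^{-\lambda})$, apply (5.9) with $\lambda_j=2^{-j}\lambda$ and $k_j=(j+1)^2k$ while $\lambda_j>\lambda_*$. Then apply (5.10). The result follows because $\sum1/k_j\le C/k$ and $\sum k_j\lambda_j\le Ck\lambda$. □

### 5.4. Proof of Theorem 5.1

Constants may now depend on $\Omega,A,T,q,\gamma,R$ and $E$.

*Step 1. Removal of $a$ and $b$.* By Proposition 3.1(i), we may work on any subinterval on which $E$ has positive measure. We rename it $[0,T]$. Let $\psi$ solve (3.1) with $h=0$ and initial value $1$. If $T$ is small in terms of $R$, the contraction argument of Proposition 3.1 gives $|\psi-1|\le1/2$.

For $1<r<\infty$, we have $\|e^{-tA}\|_{L^r\to W^{1,r}}\le Ct^{-1/2}$; see [16, Chap. 3]. Together with the trace inequality

$$\|\phi\|^r_{L^r(\Gamma)}\le C\|\phi\|_{L^r}^{r-1}\|\phi\|_{W^{1,r}},$$

this bounds $e^{-tA}:L^r(\Omega)\to L^r(\Gamma)$ by $Ct^{-1/(2r)}$. Take $r=(2N)'$ and pass to the adjoint. The semigroup property and Duhamel's formula give

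$$\|\nabla\psi(t)\|_{2N,\Omega}\le C\int_0^t\Big((t-s)^{-1/2}\|a(s)\|_{2N,\Omega}+(t-s)^{-1+\frac1{4N}}\|b(s)\|_{2N,\Gamma}\Big)ds\le C.$$

The last inequality uses A4.

Set $u=z/\psi$. Test the equation for $z$ with $\phi/\psi$, test the equation for $\psi$ with $\phi z/\psi^2$, and subtract. We find

$$\partial_tu+Au=\frac2\psi\sum a_{ij}D_i\psi D_ju,\qquad\frac{\partial u}{\partial n_A}=0.$$

The drift is bounded in $L^\infty(0,T;L^{2N}(\Omega))$. By the maximum principle, $m(t)=\|u(t)\|_\infty$ is nonincreasing.

*Step 2. Reflection.* Flatten the boundary locally by a $C^2$ chart. If $\tilde g$ is the resulting matrix, the function $\beta=(\tilde g_{iN}/\tilde g_{NN})_{i<N}$ is Lipschitz on $\{x_N=0\}$. Following an idea of [1], compose with

$$\Theta(x',x_N)=\big(x'+x_N(\beta*\varphi_{x_N})(x'),\ x_N\big),$$

where $\varphi_{x_N}$ is a mollifier at scale $x_N$. This is a local $C^{1,1}$ diffeomorphism of the half-space, and $\partial_N\Theta=(\beta,1)$ on its boundary.

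The new matrix $g$ is therefore Lipschitz and satisfies $g_{iN}=0$ on the boundary for $i<N$. The Jacobian contributes a bounded drift. Even reflection turns $u$ into a symmetric solution of (5.1).

Cover $\overline\Omega$ by finitely many interior and boundary charts, each scaled to contain $B_2$, such that the interiors of their balls $B_{1/4}$ still cover $\overline\Omega$. After shrinking $E$, assume that it lies in $\Pi\cap(B_{1/4}\times(0,T))$ in one fixed boundary chart.

*Step 3. Interpolation.* Let $E_t$ denote the section of $E$ at time $t$. Choose a Lebesgue point $t_\infty\in(0,T)$ of $t\mapsto|E_t|$ with value $4\kappa>0$. Put $\varepsilon=\kappa/|B_{1/4}\cap\{x_N=0\}|$.

Consider an interval $[t',t'']$ of length $\ell\le1$ on which $E$ has measure at least $3\kappa\ell$. Suppose that $m(t'')>0$, and set

$$\lambda_0=\frac1{\varepsilon\ell}+\log\frac{m(t')}{m(t'')}.$$

For $t\in(t'+\varepsilon\ell,t'')$, we have $m(t)\ge e^{-\lambda_0}m(t')$. Apply Lemma 5.2 along a chain of overlapping charts. In the fixed chart this gives

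$$\max_{B_{1/4}}|u(\cdot,t)|>e^{-C\lambda_0}m(t').$$

Now apply Proposition 5.5 to $u/m(t')$, with $k$ so large that the exceptional set has measure at most $\kappa\ell$. The part of $E$ between $t'$ and $t'+\varepsilon\ell$ also has measure at most $\kappa\ell$. Hence

$$\mathcal N:=\int_E|u|\ge\kappa\ell\,e^{-C'\lambda_0}m(t'),\qquad C'>1.$$

With $\theta=1/C'$, this implies

$$m(t'')\le\big(e^{C/\ell}\mathcal N\big)^\theta m(t')^{1-\theta}.\tag{5.11}$$

The inequality is trivial if $m(t'')=0$.

*Step 4. Telescoping.* Choose $\mu\in(1-\theta,1)$ and put $t_j=t_\infty+\ell_0\mu^j$. Since $t_\infty$ is a Lebesgue point, (5.11) applies to every $[t_{j+1},t_j]$ if $\ell_0$ is small. Iterating and passing to the limit, we get

$$m(T)\le m(t_0)\le\mathcal N\exp\Big(\frac{C\theta}{\ell_0(1-\mu)}\sum_{j\ge0}\Big(\frac{1-\theta}\mu\Big)^j\Big).$$

The series converges, and $1/2\le\psi\le3/2$. □

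## 6. Exact return to a relaxed trajectory

**Proposition 6.1.** *Assume A4. Let $\sigma\in\mathcal R$, let $I=[\alpha,\beta]$ meet $\mathcal O_\sigma$ in positive measure, and let $\varepsilon>0$. There is $\delta>0$ with the following property. For every $y_\alpha\in C(\overline\Omega)$ with $\|y_\alpha-y_\sigma(\alpha)\|_\infty\le\delta$, there is a classical control $v$ on $I$ whose trajectory from $y_\alpha$ satisfies*

$$y(\beta)=y_\sigma(\beta),\qquad|y-y_\sigma|\le\varepsilon\ \text{ on }\overline\Omega\times I,\qquad d_I(v,\sigma)\le\varepsilon .$$

*Proof. Step 1. The linear problem.* Choose $c>0$ such that $E=E_\sigma^c\cap(\Gamma\times I)$ has positive measure. Let $z_0=y_\alpha-y_\sigma(\alpha)$, and suppose that $\|a\|_q+\|b\|_\gamma\le R$.

If $\zeta$ solves the homogeneous backward equation associated with (3.1), with continuous final value, then

$$\int_\Omega z(\beta)\zeta(\beta)=\int_\Omega z_0\zeta(\alpha)+\int_{\Gamma\times I}h\zeta .$$

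By Theorem 5.1 with time reversed, the functional $\zeta|_E\mapsto-\int z_0\zeta(\alpha)$ is bounded for the $L^1(E)$ norm. The Hahn–Banach theorem provides $h$ such that

$$h=0\ \text{ outside }E,\qquad\|h\|_\infty\le C_R\|z_0\|_\infty,\qquad z(\beta)=0.\tag{6.1}$$

*Step 2. Return with a relaxed control.* We use the usual fixed-point argument for local controllability. For $\xi$ in the unit ball of $C(\overline\Omega\times I)$, put

$$a_\xi=\int_0^1\Phi'_y(\cdot,y_\sigma+\theta\xi)\,d\theta,\qquad b_\xi=\int_0^1\partial_y\Psi_\sigma(\cdot,y_\sigma+\theta\xi)\,d\theta .$$

These coefficients are bounded in $L^q\times L^\gamma$ by some $R$, and depend continuously on $\xi$.

Let $\mathcal F(\xi)$ be the set of solutions of (3.1) with these coefficients, initial value $z_0$, and a source satisfying (6.1). The mapping $\mathcal F$ has nonempty convex values and a closed graph. By Proposition 3.1, its values lie in a fixed compact subset of the ball of radius $C\delta$.

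For small $\delta$, Kakutani's theorem gives $z\in\mathcal F(z)$. Then $y=y_\sigma+z$ solves the interior equation of (1.1), and

$$\frac{\partial y}{\partial n_A}+\Psi_\sigma(\cdot,y)=h.$$

If $C\delta\le c$, we have $|h|\le(C_R\delta/c)\Delta_\sigma(\cdot,y)$. After decreasing $\delta$, Lemma 3.3 proves the proposition with a relaxed control in place of $v$.

*Step 3. Return with a classical control.* Let $t^*=\operatorname{ess\,sup}(\mathcal O_\sigma\cap I)$. Choose $\alpha=t_0<t_1<\dots\to t^*$ such that each $I_k=[t_k,t_{k+1}]$ meets $\mathcal O_\sigma$ in positive measure. Let $\delta_k$ be given by Step 2 on $I_k$, with tolerance $\varepsilon_k=2^{-k-3}\varepsilon$. Take $\delta=\delta_0$.

Suppose that the state at time $t_k$ is within $\delta_k$ of $y_\sigma(t_k)$. Step 2 gives a relaxed control on $I_k$ that steers it to $y_\sigma(t_{k+1})$. By Proposition 3.2, replace this control by a classical one, changing the control and the state by at most $\min(\varepsilon_k,\delta_{k+1})$. The construction can then be repeated on $I_{k+1}$.

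We obtain $|y-y_\sigma|\le2\varepsilon_k$ on $I_k$ and $\sum d_{I_k}(v,\sigma)\le\varepsilon/2$. Thus $v$ belongs to $L^p$ up to $t^*$, and continuity gives $y(t^*)=y_\sigma(t^*)$. On $[t^*,\beta]$, use Proposition 3.2(ii) with tolerance $\varepsilon/2$, without changing the state. □

## 7. Relaxation results

### 7.1. Denseness under constraints

**Theorem 7.1.** *Assume A1–A4. Let $\sigma\in\mathcal R$, let $\omega_\pm:[0,T]\to[0,+\infty]$ be lower semicontinuous, and put $\mathcal T_\pm=\{\omega_\pm=0\}$. If $(\mathcal O_\sigma,\mathcal T_+,\mathcal T_-)$ is unobstructed, there are $v_n\in V_{ad}$ such that $d(v_n,\sigma)\to0$ and*

$$-\omega_-(t)\le y_{v_n}(x,t)-y_\sigma(x,t)\le\omega_+(t)\quad\text{on }\overline Q.\tag{7.1}$$

*In particular, $y_{v_n}\to y_\sigma$ uniformly and $J(v_n)\to J(\sigma)$. If one of the sets $\mathcal T_\pm$ is empty, the conclusion holds without A4.*

*Proof.* The last assertion is Proposition 4.1 on $[0,T]$. We turn to the general case.

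*Step 1. Decomposition of the time interval.* The components of $(0,T)\setminus\mathcal T_+$ and of $(0,T)\setminus\mathcal T_-$ cover

$$U=(0,T)\setminus(\mathcal T_+\cap\mathcal T_-).$$

Each point of $U$ lies in at most two of these intervals. Assign it to the one that starts first, choosing the longer one in case of a tie. If $t$ is assigned to an interval, so is every later point of that interval.

This partitions $U$ into countably many intervals. Each has a closure $[\alpha,\beta]$ such that, possibly after exchanging the signs,

$$(\alpha,\beta)\cap\mathcal T_-=\emptyset,\qquad\beta\in\mathcal T_-\cup\{T\}.$$

*Step 2. Construction on one interval.* Intervals that meet $\mathcal O_\sigma$ in a null set are left for Step 3. If $\beta=T\notin\mathcal T_-$, apply Proposition 4.1 with $\omega=\omega_-$.

In the remaining case, $\beta\in\mathcal T_-$ and $t^*=\operatorname{ess\,sup}(\mathcal O_\sigma\cap[\alpha,\beta])>\alpha$. For $\alpha\le t<t^*$, the interval $[t,\beta]$ is not a trap. Hence

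$$\big|(\mathcal O_\sigma\cap(t,t^*))\setminus\mathcal T_+\big|>0.$$

We can therefore choose

$$\alpha=t_0<s_1<t_1<s_2<t_2<\dots\to t^*$$

so that each $[s_k,t_k]$ avoids $\mathcal T_+\cup\mathcal T_-$ and meets $\mathcal O_\sigma$ in positive measure.

Apply Proposition 6.1 on $[s_k,t_k]$, with a tolerance smaller than the minima of $\omega_+$ and $\omega_-$ there. Let $\delta_k$ be the resulting radius. On $[t_{k-1},s_k]$, apply Proposition 4.1 from below, with $\omega=\min(\omega_-,\delta_k)$.

Together these give a classical control on $[t_{k-1},t_k]$, as close to $\sigma$ as we wish. Its trajectory satisfies (7.1) and equals $y_\sigma$ at both endpoints.

*Step 3. Joining the controls.* List as $I_1,I_2,\dots$ the intervals on which controls have been constructed. Given $\varepsilon>0$, arrange that $d_{I_j}(v,\sigma)\le2^{-j-1}\varepsilon$. The trajectory on $I_j$ equals $y_\sigma$ at both endpoints, except possibly at $T$.

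Let $S$ be the remaining set of times. Since there is no pinch, $|S\cap\mathcal O_\sigma|=0$. Choose $v$ on $S$ by Proposition 3.2(ii), with $d_S(v,\sigma)\le\varepsilon/2$ and without changing the state. Then $v\in V_{ad}$ and $d(v,\sigma)\le\varepsilon$.

Let $\sigma^j$ equal $v$ on $S\cup I_1\cup\dots\cup I_j$ and equal $\sigma$ elsewhere. By uniqueness, its state is the constructed trajectory on $I_1,\dots,I_j$ and is $y_\sigma$ elsewhere. It therefore satisfies (7.1). Since $d(\sigma^j,v)\to0$, so does $y_v$. □

### 7.2. Properness of the relaxation

If $\sigma$ is admissible for $(RP)$, put

$$\omega_+(t)=\min_{\overline\Omega}(y_+-y_\sigma)(\cdot,t),\qquad\omega_-(t)=\min_{\overline\Omega}(y_\sigma-y_-)(\cdot,t).$$

These functions are lower semicontinuous, and their zero sets are the contact times $\mathcal T_\pm$. We call $\sigma$ *unobstructed* if $(\mathcal O_\sigma,\mathcal T_+,\mathcal T_-)$ is.

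**Theorem 7.2.** *(i) Assume A1–A3. If $y_-\equiv-\infty$ or $y_+\equiv+\infty$, then $\inf(P)=\inf(RP)$.*

*(ii) Assume A1–A4. Then*

$$\inf(P)=\inf\{J(\sigma)\mid\sigma\text{ is admissible for }(RP)\text{ and unobstructed}\}.$$

*In particular, the relaxation is proper if $(RP)$ has an unobstructed solution.*

*Proof.* With the above choice of $\omega_\pm$, the bounds (7.1) imply (1.2). Theorem 7.1 gives $\inf(P)\le J(\sigma)$ for each relaxed control under consideration. Conversely, a classical control has no oscillation times, so it is unobstructed. □

**Corollary 7.3.** *Assume A1–A4, and let $\mathcal T\subset[0,T]$ be a closed null set. Every $\sigma\in\mathcal R$ is a limit of classical controls whose states equal $y_\sigma$ on $\overline\Omega\times\mathcal T$. Hence the relaxation is proper if (1.2) is replaced by any constraint involving only the restriction of $y$ to this set. Moreover,*

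$$\{y_v(T)\mid v\in V_{ad}\}=\{y_\sigma(T)\mid\sigma\in\mathcal R\}.$$

*If $K_V$ is uniformly bounded, this reachable set is compact in $C(\overline\Omega)$.*

*Proof.* Take $\omega_\pm=\operatorname{dist}(\cdot,\mathcal T)$. A pinch or a trap would require $|\mathcal T|>0$, so Theorem 7.1 applies. The choice $\mathcal T=\{T\}$ gives equality of the reachable sets. If $K_V$ is uniformly bounded, then $(\mathcal R,d)$ is compact [24], and Proposition 3.2(i) gives the last assertion. □

### 7.3. Sharpness

**Theorem 7.4.** *Let $\mathcal O\subset[0,T]$ be measurable and let $\mathcal T_\pm\subset[0,T]$ be closed. Suppose that this triple has a pinch or a trap. For any $\Omega$ and $A$ as in Section 2, there are data satisfying A1–A4, with continuous obstacles, such that $(RP)$ has a solution with this triple and*

$$\min(RP)<\inf(P)<+\infty .$$

*Proof.* Take

$$\Phi=F=L=0,\qquad y_0=0,\qquad K_V=[-1,1],\qquad\Psi=-w,\qquad G=\big||w|-1\big|^p .$$

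By symmetry, we may suppose that the trap, if there is one, ends in $\mathcal T_-$. Let $\sigma=\frac12(\delta_{-1}+\delta_1)$ for $t\in\mathcal O$, and $\sigma=\delta_1$ otherwise. Set

$$y_\pm=y_\sigma\pm\operatorname{dist}(t,\mathcal T_\pm).$$

Then $\sigma$ has the prescribed triple and $J(\sigma)=0=\min(RP)$. Its mean $\bar v=1-\mathbf 1_{\mathcal O}$ is admissible for $(P)$, so $\inf(P)<\infty$.

Let $v$ be any admissible classical control. The function $z=y_v-y_\sigma$ solves (3.1) with $a=b=0$ and $h=v-\bar v$.

Suppose first that there is a pinch. For $t\in\mathcal T_+\cap\mathcal T_-$, we have $z(t)=0$. At almost every such time, $\nabla z(t)=0$, and $\partial_tz(t)=0$ in $H^1(\Omega)'$. The weak formulation gives $v=\bar v$ at those times. Hence

$$J(v)\ge|\Gamma|\,|\mathcal O\cap\mathcal T_+\cap\mathcal T_-|>0.$$

Suppose next that $[t_1,t_2]$ is a trap. By increasing $t_1$, we may assume $t_1\in\mathcal T_+$. We have $z\le0$ at the times in $\mathcal T_+$. At almost every other time in the trap, $\bar v=1$ and therefore $h\le0$. Comparison on the complementary intervals gives $z\le0$ throughout the trap.

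Since $t_2\in\mathcal T_-$, we also have $z(t_2)\ge0$. The interior strong maximum principle forces $z\equiv0$ on $\Omega\times[t_1,t_2]$. Thus $v=\bar v$ there, and

$$J(v)\ge|\Gamma|\,|\mathcal O\cap[t_1,t_2]|>0.$$

Both lower bounds are independent of $v$. □

## 8. Final remarks

If $\mathcal T_+\cap\mathcal T_-=\emptyset$ in Theorem 7.4, then $y_-<y_+$ on $\overline Q$. A trap can therefore cause a gap even when the constraint set has nonempty interior in $C(\overline Q)$, as required in [3].

The choice $\mathcal O=\mathcal T_+=[0,T]$ and $\mathcal T_-=\{T\}$ is also a trap. The same proof shows that an upper obstacle and a terminal constraint can cause a gap together, although neither does so alone.

Corollary 7.3 gives an existence theorem without convexity. Assume A1–A4 and that $K_V$ is uniformly bounded. Then every lower semicontinuous functional of $y(T)\in C(\overline\Omega)$ attains its minimum over $V_{ad}$, under any feasible closed terminal constraint.

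Theorems 7.2 and 7.4 identify exactly the triples that exclude a gap for all data. They do not assert that a particular problem with a pinch or a trap has a gap, since the triple ignores where contact occurs and whether the control is saturated. Assumption A4 enters only through Theorem 5.1. We do not know whether Theorem 7.2(ii) holds for all $q>N/2+1$ and $\gamma>N+1$.
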